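# An Exact Sampling Limit for Adaptive Sliding-Mode Boundary Control of Reaction–Diffusion Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample-and-hold implementation of the adaptive sliding-mode boundary controller of Mayr, Pisano, Koch and Reichhartinger is analyzed. Let $h$ be the sampling period, and let $k_i$, $\gamma_i$, $\alpha_i$ be the proportional gains, adaptation gains and leakage rates. It is assumed throughout that the gains $k_i-\gamma_ih/2$ stabilize the process in continuous time. The bidirectional law is shown to be input-to-state stable if and only if the static feedback with gains $k_i+\gamma_i/\alpha_i$ is stable under the same sampling. This is an eigenvalue test on a $2\times2$ matrix. With the monodirectional law, every unperturbed solution with a nonzero gain diverges exponentially, however small $h$ is. A dead zone does not prevent divergence once the gain is large. These results follow from the fact that the sampled loop is a nonlinear power iteration. If adaptation is instead suspended whenever the relay switches, then for small $h$ the monodirectional gains remain bounded under all bounded disturbances and noise. The test is finally applied to the published model of a thermoelectrically actuated beam.

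## 1 Introduction

Sliding-mode boundary control rejects matched disturbances in diffusion processes. When no disturbance bound is known, the relay gain can be adapted online. A monodirectional law, whose gain only increases, was applied to the diffusion equation in [2]. Mayr, Pisano, Koch and Reichhartinger [1] extended it to reaction–diffusion processes with Robin boundary conditions. They also treated a bidirectional law with a leakage term as in [3]. In continuous time they proved asymptotic stability for the first law, and ultimate boundedness for the second at every positive adaptation gain and leakage rate.

The experiments in [1] use a digital controller. The monodirectional law is given a dead zone there, to stop the drift caused by chattering and noise. The bidirectional law is left unchanged, on the grounds that bounded errors give bounded gains. Under sampling, however, the chattering amplitude is proportional to the gain, and the adaptation law feeds this amplitude back into the gain. It is therefore natural to ask: *how much leakage is needed to stop the controller from adapting to its own chattering?*

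Sampled relays with a fixed gain are well studied. Period-two motions of discretized sliding-mode systems are analyzed in [4], and recent results on periodic orbits are given in [5, 6]. For adaptive gains, Ovalle et al. [7] show that a predefined error bound cannot be guaranteed under sampling if no disturbance bound is known. They also give a sufficient sampling condition for scalar barrier-function controllers. Lee, Cho and Oliveira [8] obtain ultimate bounds for another finite-dimensional adaptive design at sufficiently small sampling periods. A necessary and sufficient condition for the laws of [1] does not seem to be available.

In this article such a condition is derived for the full PDE with both boundary controllers. The only requirement on the tuning is that the slightly reduced proportional gains $k_i-\gamma_ih/2$ be stabilizing in continuous time.

### 1.1 Contribution and paper structure

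The main observation is that, once the sign of every second sample is reversed, the loop switches among four unitarily equivalent self-adjoint operators. The relays always select the one with the largest Rayleigh quotient. This gives the exact stability limit and, for slow or zero leakage, the long-time behaviour of the unperturbed solutions with nonzero gains. A second identity gives the exact critical gain of the unperturbed dead-zone law, provided that the sampled proportional loop is stable. It also leads to a modified law which, for small $h$, needs neither leakage nor a dead zone.

Several ideas are borrowed. Ascent arguments of this kind are familiar from generalized power methods [9], and energy arguments for period-two behaviour from symmetric threshold networks [10]. Adapting a relay gain according to observed sign changes goes back at least to [11]. Formula (22) is a series of Tsypkin's type [12].

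The problem is stated in Section 2 and the main result is proved in Section 3. The modified law is treated in Section 4 and the beam of [1] in Section 5. Section 6 concludes.

### 1.2 Notation

The index $i\in\{0,1\}$ labels the boundaries $x_0=0$ and $x_1=1$. Dropping it denotes a vector in $\mathbb R^2$, with Euclidean norm $|\cdot|$. The inner products of $\ell^2$ and $\ell^2\times\mathbb R^2$ are written $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$. For self-adjoint operators, $\succ0$ means uniformly positive. The positive constants $c,C$ may change from line to line and may depend on the plant, the tuning and $h$.

## 2 Problem formulation

Consider the process

$$
\begin{aligned}
z_t&=[\theta(x)z_x]_x+\lambda(x)z,\qquad 0<x<1,\\
m_0z_t(0,t)-b_0z_x(0,t)+a_0z(0,t)&=u_0(t)+\psi_0(t),\\
m_1z_t(1,t)+b_1z_x(1,t)+a_1z(1,t)&=u_1(t)+\psi_1(t).
\end{aligned}\tag{1}
$$

The plant of [1] has $m_0=m_1=0$. The boundary heat capacities $m_i$ are included for use in Section 5.

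The controller of [1] is

$$
u_i=-k_iz(x_i,t)-M_i\operatorname{sign}z(x_i,t),\qquad \dot M_i=-\alpha_iM_i+\gamma_i|z(x_i,t)|,\tag{2}
$$

with $\gamma_i>0$ and $\alpha_i\ge0$. Its digital version reads the samples $y_{i,n}=z(x_i,nh)+\nu_{i,n}$, where $\nu$ is measurement noise, and applies

$$
u_i(t)=-k_iy_{i,n}-M_{i,n}s_{i,n},\qquad nh\le t<(n+1)h.\tag{3}
$$

Here $s_{i,n}\in\{-1,1\}$ is the sign of $y_{i,n}$, and either value is allowed when $y_{i,n}=0$. Integrating the adaptation law with the measurement held gives

$$
M_{i,n+1}=\rho_iM_{i,n}+g_i|y_{i,n}|,\qquad \rho_i=e^{-\alpha_ih},\quad g_i=\gamma_i\int_0^he^{-\alpha_it}\,dt,\tag{4}
$$

with $M_{i,0}\ge0$. For $\alpha_0=\alpha_1=0$, the dead-zone law with widths $\varepsilon_i\ge0$ is

$$
M_{i,n+1}=M_{i,n}+g_i|y_{i,n}|\,\mathbf 1_{\{|y_{i,n}|>\varepsilon_i\}}.\tag{5}
$$

**Assumption 1.** The coefficient $\theta\in C^1[0,1]$ is positive, $\lambda\in L_\infty(0,1)$, $a_i\in\mathbb R$, $b_i>0$, $m_i\ge0$ and $z(\cdot,0)\in H^1(0,1)$. The disturbance is measurable, and $\Delta:=\sup_t|\psi(t)|+\sup_n|\nu_n|$ is finite.

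With $w_i=\theta(x_i)/b_i$, the form associated with (1) is

$$
\mathfrak a(f,\varphi)=\int_0^1(\theta f'\varphi'-\lambda f\varphi)\,dx+\sum_iw_ia_if(x_i)\varphi(x_i).
$$

**Assumption 2.** Continuous-time proportional feedback with gains $k_i-\gamma_ih/2$ is exponentially stabilizing. That is, for all $f\in H^1(0,1)$,

$$
\mathfrak a(f,f)+\sum_iw_i\Big(k_i-\frac{\gamma_ih}{2}\Big)f(x_i)^2\ge c\|f\|_{H^1}^2.\tag{6}
$$

The tuning conditions of [1] give (6) for $h=0$, and hence for all small $h$. The open-loop plant may be unstable.

Put $E_n=\|z(\cdot,nh)\|_{H^1}+|M_n|$. The loop is called *input-to-state stable* (ISS) if there are $C$ and $q\in(0,1)$ such that all solutions satisfy $E_n\le C(q^nE_0+\Delta)$. A solution is *unperturbed* if $\Delta=0$. It *diverges exponentially* if $\liminf_n E_n^{1/n}>1$.

## 3 Stability analysis

Let $\phi_j$ be the eigenfunctions of $\mathfrak a$, orthonormal with respect to

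$$(f,\varphi)=\int_0^1f\varphi\,dx+\sum_iw_im_if(x_i)\varphi(x_i),$$

and let $\mu_1\le\mu_2\le\dots\to\infty$ be the eigenvalues. Put $p_j=e^{-\mu_jh}$ and $\tau_j=\int_0^he^{-\mu_jt}dt$. For $r>0$ define the $2\times2$ matrix $Q(r)$ by

$$
Q_{il}(r)=w_l\sum_j\frac{\tau_j}{r+p_j}\,\phi_j(x_i)\phi_j(x_l),\qquad Q:=Q(1).\tag{7}
$$

At $r=1$ the fraction equals $\tanh(\mu_jh/2)/\mu_j$, read as $h/2$ if $\mu_j=0$. Up to sign, $Q$ maps the amplitudes of input square waves of period $2h$ to the samples of the periodic response. It is shown below that $Q(r)$ is diagonally similar to a positive definite matrix. For a real diagonal matrix $D$ one can therefore define

$$\Lambda(D):=\text{the largest eigenvalue of }QD.$$

Further, write $K=\operatorname{diag}(k_i)$, $R=\operatorname{diag}(\rho_i)$, $\Gamma=\operatorname{diag}(\sqrt{g_i})$ and $\bar\rho=\max_i\rho_i$.

### 3.1 Well posedness of the closed-loop system

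In the proofs of Sections 3 and 4, the quantities $u_i,\psi_i,y_i,\nu_i,M_i,\varepsilon_i$ are multiplied by $\sqrt{w_i}$ without change of notation. This preserves (3)–(5) and replaces $Q_{il}(r)$ by the symmetric matrix $\sqrt{w_i/w_l}\,Q_{il}(r)$. The theorems are invariant under this scaling.

Let $c_j=(\sqrt{w_i}\,\phi_j(x_i))_i\in\mathbb R^2$. The weak solution of (1) is determined by its coefficients $z_j=(z,\phi_j)$, which satisfy

$$\dot z_j=-\mu_jz_j+c_j^\top(u+\psi).$$

The quantity $\|z\|_{H^1}^2$ is comparable to $\sum_j(1+|\mu_j|)z_j^2$, and $1/\tau_j$ is comparable to $1+|\mu_j|$. Hence $z\mapsto(z_j/\sqrt{\tau_j})_j$ is an isomorphism from $H^1(0,1)$ onto $\ell^2$.

Define $P=\operatorname{diag}(p_j)$ and $(Bu)_j=\sqrt{\tau_j}\,c_j^\top u$. In these coordinates $B^*$ is the scaled boundary trace, which is bounded and onto $\mathbb R^2$. Thus $\sum_j\tau_j|c_j|^2<\infty$, the operator $B$ is injective, and $Q(r)=B^*(r+P)^{-1}B\succ0$.

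Over a time of at most $h$, an input bounded by $1$ contributes at most $\sqrt{\tau_j}|c_j|$ to the $j$-th coordinate. Solutions therefore exist for all times, and $\|z(\cdot,t)\|_{H^1}\le C(E_n+\Delta)$ on $[nh,(n+1)h]$.

Let $\xi_n$ be the coordinate sequence of $z(\cdot,nh)$ plus $B(B^*B)^{-1}\nu_n$. This absorbs the noise into the state and gives

$$
\xi_{n+1}=A\xi_n-Bv_n+d_n,\qquad y_n=B^*\xi_n,\qquad \|d_n\|\le C\Delta,\tag{8}
$$

where $v_{i,n}=M_{i,n}s_{i,n}$. The operator $A=P-BKB^*$ is compact and self-adjoint.

Since $1-p_j=\mu_j\tau_j$, the quadratic form of $I-P$ is $\mathfrak a$. Assumption 2 thus reads

$$I-P+B\operatorname{diag}(k_i-\gamma_ih/2)B^*\succ0,$$

and it implies $I-A\succ0$.

For $\zeta\in\ell^2$ put $y=B^*\zeta$ and $\zeta^0=\zeta-(r+P)^{-1}BQ(r)^{-1}y$. Then $B^*\zeta^0=0$ and

$$
\langle(r+P)\zeta,\zeta\rangle=\langle(r+P)\zeta^0,\zeta^0\rangle+y^\top Q(r)^{-1}y.\tag{9}
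$$

Consequently,

$$
\Lambda(D)<1\iff Q^{-1}-D\succ0\iff I+P-BDB^*\succ0.\tag{10}
$$

### 3.2 Main result

Three lemmas are needed. For $S=\operatorname{diag}(\pm1,\pm1)$ define, on $\ell^2\times\mathbb R^2$,

$$
T_S=\begin{pmatrix}-A&B\Gamma S\\ S\Gamma B^*&R\end{pmatrix},\qquad F(X)=\max_S\langle T_SX,X\rangle.
$$

Each $T_S$ is compact and self-adjoint. It is unitarily equivalent to $T:=T_I$ through $\operatorname{diag}(I,S)$.

**Lemma 1.** *Under (4), the variables $X_n=((-1)^n\xi_n,\Gamma^{-1}M_n)$ and $S_n=(-1)^n\operatorname{diag}(s_{i,n})$ satisfy*

$$
X_{n+1}=T_{S_n}X_n+\tilde d_n,\qquad \langle T_{S_n}X_n,X_n\rangle=F(X_n),\tag{11}
$$

*with $\|\tilde d_n\|\le C\Delta$. Under (5) the same holds with $\|\tilde d_n\|\le C(\Delta+|\varepsilon|)$.*

**Proof.** The first row is (8) multiplied by $(-1)^{n+1}$. The second row is (4), because $(-1)^nS_ny_n$ has the entries $|y_{i,n}|$. The dead zone changes each gain increment by at most $g_i\varepsilon_i$. The part of $\langle T_SX_n,X_n\rangle$ that depends on $S$ is $2(-1)^nM_n^\top Sy_n$. Since the gains are nonnegative, it is maximal at $S=S_n$. ∎

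Let $r_1\ge r_2$ be the two largest eigenvalues of $T$, counted with multiplicity. They are positive because $R\succ0$. Let $-r_-\le0$ be the bottom of the spectrum. For $r>\bar\rho$ put

$$L(r)=\operatorname{diag}\Big(k_i+\frac{g_i}{r-\rho_i}\Big).$$

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(a) One has $r_-<1$. Moreover, $r_-<\bar\rho$ if $\alpha_0,\alpha_1$ are sufficiently small. The same is true if $\min_i\alpha_i<\mu_1$ and $k_i\ge g_i/\bar\rho$ for both $i$.*

*(b) For $r>\bar\rho$, the number of eigenvalues of $T$ above $r$ equals the number of eigenvalues of $Q(r)L(r)$ above $1$. The same holds with "equal to" in place of "above".*

*(c) One has $r_1>\bar\rho$, and also $r_2>\bar\rho$ if $\rho_0=\rho_1$. All further eigenvalues are smaller than $\bar\rho$.*

*(d) An eigenvector $(\zeta,N)$ of $T_S$ with a positive eigenvalue has $B^*\zeta\ne0$ and $N\ne0$.*

**Proof.** Write $X=(\zeta,N)$ and $y=B^*\zeta$.

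(a) For $t>0$, completing the square gives

$$
\langle(t+T)X,X\rangle=\langle(t-P)\zeta,\zeta\rangle+\sum_i\Big(k_i-\frac{g_i}{t+\rho_i}\Big)y_i^2+\sum_i(t+\rho_i)\Big(N_i+\frac{\sqrt{g_i}\,y_i}{t+\rho_i}\Big)^2.
$$

If this is positive for all $X\neq0$, then $r_-<t$ by compactness. For $t=1$ positivity follows from Assumption 2, since $g_i/(1+\rho_i)\le\gamma_ih/2$. The claim for small $\alpha_i$ follows by continuity from the case $\alpha_0=\alpha_1=0$. Under the last hypothesis one has $p_1<\bar\rho$, and the expression is positive for $t=\bar\rho$.

(b) By (9),

$$
\langle(r-T)X,X\rangle=\langle(r+P)\zeta^0,\zeta^0\rangle+y^\top\big[Q(r)^{-1}-L(r)\big]y+\sum_i(r-\rho_i)\Big(N_i-\frac{\sqrt{g_i}\,y_i}{r-\rho_i}\Big)^2.
$$

The three terms involve independent coordinates, and the first and last are positive definite. So $r-T$ and $Q(r)^{-1}-L(r)$ have the same numbers of negative and of zero eigenvalues. This proves (b).

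(c) As $r\downarrow\bar\rho$, the matrix $Q(r)^{-1}$ stays bounded while one entry of $L(r)$ tends to $+\infty$. Both entries do so if $\rho_0=\rho_1$. This gives the claims on $r_1$ and $r_2$.

Suppose that three eigenvalues were at least $\bar\rho$. The span of their eigenvectors would contain some $X\ne0$ with $y=0$, and

$$\bar\rho\|X\|^2\le\langle TX,X\rangle=-\langle P\zeta,\zeta\rangle+N^\top RN.$$

This forces $\zeta=0$ and equality, so that $TX=\bar\rho X$. The first row gives $B\Gamma N=0$. Hence $X=0$, a contradiction.

(d) Let $r>0$ be the eigenvalue. If $y=0$, the first row reads $(r+P)\zeta=B\Gamma SN$. Then $0=y=Q(r)\Gamma SN$, so $N=0$ and $\zeta=0$. Thus $y\ne0$, and the second row $(r-R)N=S\Gamma y$ gives $N\ne0$. ∎

The next identity holds for any adaptation law.

**Lemma 3.** *For $t>0$ put $\eta_n=\xi_{n+1}+t\xi_n$, $e_{i,n}=\max\{0,s_{i,n}y_{i,n+1}\}$ and $U_n=\langle(t+A)\xi_n,\xi_n\rangle-2v_n^\top y_n$. Along (8),*

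$$
\begin{aligned}
U_{n+1}-t^2U_n={}&-\langle(t-A)\eta_n,\eta_n\rangle+2t\langle d_n,\eta_n\rangle\\
&-\sum_i\big[4tM_{i,n}e_{i,n}+2(M_{i,n+1}-tM_{i,n})|y_{i,n+1}|\big].
\end{aligned}\tag{12}
$$

**Proof.** Since $A$ is self-adjoint,

$$
\langle(t+A)\xi_{n+1},\xi_{n+1}\rangle-t^2\langle(t+A)\xi_n,\xi_n\rangle+\langle(t-A)\eta_n,\eta_n\rangle=2t\langle\xi_{n+1}-A\xi_n,\eta_n\rangle.
$$

By (8), the right-hand side equals $2t\langle d_n,\eta_n\rangle-2tv_n^\top(y_{n+1}+ty_n)$. Inserting $s_{i,n}y_{i,n+1}=2e_{i,n}-|y_{i,n+1}|$ gives (12). ∎

**Theorem 1.** *Consider (1), (3) under Assumptions 1 and 2.*

**(i) Long-time behaviour.** *Let (4) be used, and let $r_-<\bar\rho$ (see Lemma 2(a)). Consider an unperturbed solution in which some gain with $\rho_i=\bar\rho$ is not identically zero. Then, for some $r\in\{r_1,r_2\}$,*

$$
(-r)^{-n}z(\cdot,nh)\to z_*\ \text{ in }H^1(0,1),\qquad r^{-n}M_n\to M_*\ne0.\tag{13}
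$$

*At least one value $z_*(x_i)$ is nonzero. At each such boundary the relay eventually switches at every sample.*

**(ii) Bidirectional adaptation.** *Let (4) be used with $\alpha_0,\alpha_1>0$. The loop is ISS if and only if*

$$
\boxed{\ \Lambda\big(\operatorname{diag}(k_i+\gamma_i/\alpha_i)\big)<1.\ }\tag{14}
$$

*If the left-hand side equals $1$, there are unperturbed solutions of period $2h$ and arbitrarily large amplitude. If it exceeds $1$, there are unperturbed solutions with arbitrarily small initial data along which $\|z(\cdot,nh)\|_{L_2}$ and $|M_n|$ grow exponentially.*

**(iii) Monodirectional adaptation.** *Let $\alpha_0=\alpha_1=0$. Under (4), every unperturbed solution with $M_n\not\equiv0$ satisfies (13) with $r>1$. Moreover, there is a constant $C_*$ such that any solution under (5) diverges exponentially if $|M_n|>C_*(\Delta+|\varepsilon|)$ for some $n$.*

**(iv) Critical gain of the dead zone.** *Let (5) be used with $\varepsilon_0,\varepsilon_1>0$, and let $\Lambda(K)<1$. Put*

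$$
Z=Q^{-1}-K,\qquad M_i^{\rm c}=|Z_{i0}|\varepsilon_0+|Z_{i1}|\varepsilon_1.\tag{15}
$$

*An unperturbed solution diverges exponentially if $M_{i,n}>M_i^{\rm c}$ for some $i$ and $n$, and it is bounded otherwise. There is an unperturbed periodic solution with $M_n\equiv M^{\rm c}$.*

**Proof.** An inequality used in both (i) and (iii) is derived first. For $t>r_-$ let $W_t(X)=t\|X\|^2-F(X)$. Then $W_t(X_{n+1})\le\langle(t-T_{S_n})X_{n+1},X_{n+1}\rangle$, while (11) gives $W_t(X_n)=\langle(t-T_{S_n})X_n,X_n\rangle$. The identity

$$(t-T_S)T_S^2=t^2(t-T_S)-(t+T_S)(t-T_S)^2$$

therefore yields, when $\tilde d_n=0$,

$$
W_t(X_{n+1})\le t^2W_t(X_n)-(t-r_-)\|(T_{S_n}-t)X_n\|^2.\tag{16}
$$

For fixed $t$ and general $\tilde d_n$, a term $C\|\tilde d_n\|(\|X_n\|+\|\tilde d_n\|)$ is added on the right.

#### (i) Long-time behaviour

By (4), $\|X_n\|\ge c\bar\rho^{\,n}$ for large $n$, with $c$ depending on the solution. Let $q_n=F(X_n)/\|X_n\|^2\le r_1$. For any $t\in(r_-,\bar\rho)$, inequality (16) gives

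$$t-q_n=\frac{W_t(X_n)}{\|X_n\|^2}\le\frac{t^{2n}|W_t(X_0)|}{\|X_n\|^2}\to0.$$

Hence $\liminf q_n\ge\bar\rho>r_-$. For large $n$ one may thus take $t=q_n$ in (16), which gives

$$
(q_n-r_-)\|(T_{S_n}-q_n)X_n\|^2\le(q_{n+1}-q_n)\|X_{n+1}\|^2.
$$

So $q_n$ is eventually nondecreasing and has a limit $r\ge\bar\rho$. Since $\|X_{n+1}\|\le\|T\|\|X_n\|$, the same inequality shows that the distance from $q_n$ to the spectrum of $T$ tends to zero. By Lemma 2(c), $r\in\{r_1,r_2\}$.

Let $\delta>0$ be the distance from $r$ to the rest of the spectrum. For large $n$, the bound $q_n\le r$ and the spectral theorem give

$$0\le W_r(X_n)\le\delta^{-1}\|(T_{S_n}-r)X_n\|^2.$$

Using (16) with $t=r$, one obtains

$$
W_r(X_{n+1})\le\big[r^2-(r-r_-)\delta\big]W_r(X_n),\qquad \|X_{n+1}-rX_n\|^2\le\frac{r^2W_r(X_n)}{r-r_-}.
$$

Thus $\|X_{n+1}-rX_n\|=O(\vartheta^n)$ for some $\vartheta\in(0,r)$. Summation gives $X_n=r^nX_*+O(\vartheta^n)$ for some $X_*$.

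The Cauchy–Schwarz inequality gives $\|X_{n+1}\|\ge q_n\|X_n\|$. Since $q_n\to r>\vartheta$, it follows that $X_*\ne0$. Any $S$ that occurs infinitely often satisfies $T_SX_*=rX_*$. Lemma 2(d) now gives (13), with nonzero boundary trace. If $z_*(x_i)\ne0$, then $y_{i,n}$ eventually has the sign of $(-1)^nz_*(x_i)$.

#### (ii) Bidirectional adaptation

Here $L(1)=\operatorname{diag}(k_i+\gamma_i/\alpha_i)$. By Lemma 2(b), $r_1-1$ has the sign of $\Lambda(L(1))-1$. If (14) holds, then $q=\max\{r_1,r_-\}<1$ is the common norm of the operators $T_S$. By (11),

$$\|X_{n+1}\|\le q\|X_n\|+C\Delta,$$

which proves ISS.

Conversely, let $r_1\ge1$ and let $(\zeta,N)$ be a corresponding eigenvector of $T$. With $y=B^*\zeta$, the second row gives $N_i=\sqrt{g_i}\,y_i/(r_1-\rho_i)$. Choose $S$ such that $Sy$, and hence $SN$, has nonnegative entries. Then $X_n=r_1^n(\zeta,SN)$ is an unperturbed closed-loop solution with $S_n=S$. If $y_i=0$, the corresponding gain is zero and the relay value is irrelevant. Both components of $X_n$ are nonzero by Lemma 2(d), and every positive multiple is again a solution. This proves the remaining claims.

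#### (iii) Monodirectional adaptation

Lemma 2 gives $r_-<1=\bar\rho<r_2$, so the first claim follows from (i). It also shows that $1$ is not in the spectrum of $T$. The perturbed form of (16) with $t=1$, together with Young's inequality, therefore gives

$$
W_1(X_{n+1})\le W_1(X_n)-2c\|X_n\|^2+C(\Delta+|\varepsilon|)^2.
$$

Let $|M_{n_0}|>C_*(\Delta+|\varepsilon|)$ with $C_*$ large. The gains are nondecreasing, so for all $n\ge n_0$,

$$W_1(X_{n+1})\le W_1(X_n)-c\|X_n\|^2,$$

and $\|X_n\|$ is bounded away from zero. Hence $W_1(X_n)$ becomes negative. Since $|W_1(X)|\le C\|X\|^2$, from then on $-W_1(X_n)$ grows at least geometrically. Thus $\|X_n\|$ and $E_n$ diverge exponentially.

#### (iv) Critical gain of the dead zone

Assumption 2 and (10) give $\|A\|<1$ and $Z\succ0$. If $(I+A)\xi=Bv$ and $y=B^*\xi$, then $y=Q(v+Ky)$. Hence

$$Y:=B^*(I+A)^{-1}B=Z^{-1}.$$

Take $t=1$ in Lemma 3. By (8),

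$$
\chi_n:=\xi_n-(I+A)^{-1}Bv_n=(I+A)^{-1}(\eta_n-d_n),\qquad y_n=Yv_n+B^*\chi_n.\tag{17}
$$

Since $\|A\|<1$, bounded gains give a bounded solution.

Now consider an unperturbed solution that does not diverge exponentially. Its gains are bounded by (iii). Each nonzero increment exceeds $g_i\varepsilon_i$, so eventually the gains are constant and $|y_{i,n}|\le\varepsilon_i$. From then on, (12) gives $U_{n+1}\le U_n-c\|\eta_n\|^2$. As $U_n$ is bounded, $\eta_n\to0$. By (17), $v_n=Zy_n+o(1)$. The final gains, and hence all earlier gains, are therefore at most $M_i^{\rm c}$.

Finally, choose $\sigma=\pm1$ with $\sigma Z_{01}\ge0$, and put $y=(\varepsilon_0,\sigma\varepsilon_1)$. Then $v=Zy=(M_0^{\rm c},\sigma M_1^{\rm c})$ has the same signs as $y$. So $\xi_n=(-1)^n(I+A)^{-1}Bv$ with $M_n=M^{\rm c}$ is a solution. ∎

**Remark 1.** By (10) and Assumption 2, condition (14) is equivalent to $\|P-BL(1)B^*\|<1$. This is stability of the sampled *static* feedback with gains $k_i+\gamma_i/\alpha_i$. The modulus in (4) turns an alternating signal into a constant one. The full static gain $\gamma_i/\alpha_i$ of the adaptation filter thus acts on the chattering. Slowing the adaptation at a fixed ratio $\gamma_i/\alpha_i$ does not restore stability.

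**Remark 2.** The Euler update $\rho_i=1-\alpha_ih>0$, $g_i=\gamma_ih$ has the same ratio $g_i/(1-\rho_i)$. Theorem 1 holds for it with the same proof, provided that $\gamma_ih/2$ in (6) is replaced by $g_i/(1+\rho_i)$.

## 4 Controller synthesis

The divergent motions in (13) are driven by samples at which a relay has just switched. This suggests discarding those samples in the adaptation. In this section let $g_i=\gamma_ih$ and $0<\rho\le1$, and consider

$$
M_{i,n+1}=\rho M_{i,n}+g_i\max\{0,s_{i,n}y_{i,n+1}\}.\tag{18}
$$

The update is made after $y_{n+1}$ is read and before the next control value is applied. It uses no plant parameter and no bound on the disturbance or the noise.

**Theorem 2.** *Consider (1), (3), (18) under Assumptions 1 and 2, and let*

$$
\Lambda\big(\operatorname{diag}(k_i+\gamma_ih/2)\big)<1.\tag{19}
$$

**(i) Bidirectional adaptation.** *There is $\rho_*<1$ such that the loop is ISS for every $\rho\in(\rho_*,1)$.*

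**(ii) Monodirectional adaptation.** *For $\rho=1$, every solution is bounded, whatever the value of $\Delta$. The gains converge, and $\sum_n\max\{0,s_{i,n}y_{i,n+1}\}<\infty$ for both $i$.*

Condition (19) does not involve the leakage. It holds for all small $h$, since $Q\to0$ as $h\to0$ by dominated convergence in (7).

**Proof.** Take $t=\rho$ in Lemma 3 and define

$$
H_n=U_n+\sum_i\frac{2}{g_i}M_{i,n}^2=\Big\langle\big(\rho+A-\tfrac12B\Gamma^2B^*\big)\xi_n,\xi_n\Big\rangle+\sum_i\frac2{g_i}\Big(M_{i,n}-\frac{g_i}2|y_{i,n}|\Big)^2.
$$

By Assumption 2, (10) and (19), there is $\rho_*\in(0,1)$ such that $\rho-A\succ0$ and $\rho+A-\frac12B\Gamma^2B^*\succ0$ for $\rho\in(\rho_*,1]$. For these $\rho$, the quantity $H_n$ is comparable to $\|\xi_n\|^2+|M_n|^2$.

Since $e_{i,n}|y_{i,n+1}|=e_{i,n}^2$, the bracket in (12) equals $\frac2{g_i}(M_{i,n+1}^2-\rho^2M_{i,n}^2)$. Therefore

$$
H_{n+1}=\rho^2H_n-\langle(\rho-A)\eta_n,\eta_n\rangle+2\rho\langle d_n,\eta_n\rangle\le\rho^2H_n-c\|\eta_n\|^2+C\Delta^2.\tag{20}
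$$

This proves (i).

For (ii), let $\rho=1$. Then $\|A\|<1$, so it suffices to bound the gains. Relation (17) is available, and (19) gives $0\prec Y\prec2\Gamma^{-2}$. Suppose that $|M_n|\to\infty$. Below, constants may depend on the solution but not on $n$.

*Step 1: one component of $Yv_n$ is small.* Put

$$\beta_n=\|B\|\Big(\|\chi_n\|+\frac{\sup_j\|d_j\|}{1-\|A\|}\Big).$$

Assume that both entries of $Yv_n$ exceed $\beta_n$ in modulus for some $n$. By (17), $y_n$ then has the signs of $Yv_n$. If $v_{n+j}=(-1)^jv_n$ for $0\le j<m$, then (8) gives

$$
\xi_{n+m}=(-1)^m(I+A)^{-1}Bv_n+A^m\chi_n+\sum_{j<m}A^{m-1-j}d_{n+j}.
$$

Thus $|y_{n+m}-(-1)^mYv_n|\le\beta_n$. Both relays switch again, the gains do not change, and $v_{n+m}=(-1)^mv_n$. By induction the gains stay constant forever, a contradiction. Hence, by (17),

$$
\min_i|(Yv_n)_i|\le C(1+\|\eta_n\|)\quad\text{for all }n.\tag{21}
$$

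*Step 2: $H_n$ is close to a nondecreasing sequence.* Completing the square gives

$$H_n=\langle(I+A)\chi_n,\chi_n\rangle-v_n^\top Yv_n+\sum_i\frac2{g_i}M_{i,n}^2.$$

The sequence

$$f_n=\sum_i\Big(\frac2{g_i}-Y_{ii}\Big)M_{i,n}^2+2|Y_{01}|M_{0,n}M_{1,n}$$

is nondecreasing, since its coefficients are nonnegative. If $Y_{01}v_{0,n}v_{1,n}\le0$, the last two terms of $H_n$ add up to $f_n$. Otherwise they differ from $f_n$ by $4|Y_{01}|M_{0,n}M_{1,n}$, and for both $i$,

$$4|Y_{01}|M_{0,n}M_{1,n}\le\frac{(Y_{ii}M_{i,n}+|Y_{01}|M_{1-i,n})^2}{Y_{ii}}=\frac{(Yv_n)_i^2}{Y_{ii}}.$$

By (17) and (21), in either case $|H_n-f_n|\le C(1+\|\eta_n\|^2)$.

*Step 3: $\eta_n$ is bounded.* Since $H_n\to\infty$, the set $\mathcal N=\{n:H_{n+1}\ge H_n\}$ is infinite. By (20), $\eta_n$ is bounded on $\mathcal N$. For consecutive elements $n<n'$ of $\mathcal N$, inequality (20) and Step 2 give

$$H_{n+1}-H_{n'}\le C+H_n-H_{n'}\le C+f_n-f_{n'}\le C.$$

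The differences $H_m-H_{m+1}$ with $n<m<n'$ are positive and sum to $H_{n+1}-H_{n'}$. Each is therefore at most $C$, and (20) bounds $\eta_m$ at these indices too.

*Step 4: contradiction.* Now $y_n=Yv_n+O(1)$, so $|y_n|\to\infty$, while $\min_i|y_{i,n}|$ is bounded by (21). The sequence $y_{n+1}+y_n=B^*\eta_n$ is also bounded. Hence the large component of $y_n$ eventually has a fixed index $i$ and changes sign at every sample. By (18), $M_{i,n}$ is eventually constant. For the other index $l$, the quantity $(Yv_n)_l=Y_{ll}v_{l,n}+Y_{li}v_{i,n}$ is bounded. So $M_{l,n}$ is bounded as well, a contradiction.

The gains are thus bounded and nondecreasing. Summing (18) gives the last claim. ∎

**Remark 3.** In case (ii), every measurement that exceeds a given tolerance is eventually opposite in sign to the preceding relay value. Theorem 2 does not assert a prescribed accuracy, or bounds that are uniform in $h$.

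## 5 Application to the thermal process

### 5.1 Evaluation of the criterion

Let $G_{il}(s)=w_l\sum_j\phi_j(x_i)\phi_j(x_l)/(s+\mu_j)$ be the transfer matrix of (1). The partial fraction expansion

$$\frac{\tanh(\mu h/2)}{\mu}=\frac4h\sum_{n=1,3,5,\dots}\frac1{\mu^2+(n\pi/h)^2}$$

gives

$$
Q=-\frac4\pi\sum_{n=1,3,5,\dots}\frac1n\operatorname{Im}G(\mathrm in\pi/h).\tag{22}
$$

**Proposition 1.** *Let Assumption 1 hold. If $m_0=m_1=0$, then as $h\to0$,*

$$
Q=\kappa\sqrt h\,\operatorname{diag}\Big(\frac{\sqrt{\theta(x_i)}}{b_i}\Big)+O(h),\qquad \kappa=\Big(\frac2\pi\Big)^{3/2}\sum_{n=1,3,5,\dots}n^{-3/2}\approx0.858.
$$

*If $m_0,m_1>0$, then $\Lambda(D)\le\max_ihD_{ii}/(2m_i)$ for every nonnegative diagonal $D$.*

**Proof.** Let $m_0=m_1=0$ and put $\|\varphi\|_\omega^2=\|\varphi'\|_{L_2}^2+\omega\|\varphi\|_{L_2}^2$. For large $\omega$ and complex $\varphi\in H^1$,

$$|\mathfrak a(\varphi,\bar\varphi)+\mathrm i\omega(\varphi,\bar\varphi)|\ge c\|\varphi\|_\omega^2,\qquad \|\varphi\|_\infty\le C\omega^{-1/4}\|\varphi\|_\omega,$$

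with constants depending only on the plant. One has $G_{l0}(\mathrm i\omega)=w_0f(x_l)$, where $f$ solves $\mathfrak a(f,\varphi)+\mathrm i\omega(f,\varphi)=\varphi(0)$ for all $\varphi$.

Put $\beta=\sqrt{\mathrm i\omega/\theta(0)}$ with $\operatorname{Re}\beta>0$, and $\tilde f(x)=e^{-\beta x}/(\theta(0)\beta)$. Integration by parts gives

$$\int_0^1\big(\theta(0)\tilde f'\varphi'+\mathrm i\omega\tilde f\varphi\big)dx=\varphi(0)-e^{-\beta}\varphi(1).$$

The remaining terms of $\mathfrak a(\tilde f,\varphi)$ involve $\theta(x)-\theta(0)=O(x)$, $\lambda$ and $a_i$. Each is $O(\omega^{-3/4})\|\varphi\|_\omega$. Hence $\|f-\tilde f\|_\omega=O(\omega^{-3/4})$ and $\|f-\tilde f\|_\infty=O(\omega^{-1})$. The other boundary is treated alike, so

$$G(\mathrm i\omega)=(\mathrm i\omega)^{-1/2}\operatorname{diag}\big(\sqrt{\theta(x_i)}/b_i\big)+O(\omega^{-1}).$$

Inserting this into (22) proves the first claim.

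If $m_0,m_1>0$, Parseval's identity gives $\sum_jc_jc_j^\top=\operatorname{diag}(1/m_i)$. Since $\tanh(\mu h/2)/\mu\le h/2$, the symmetric version of $Q$ is at most $\frac h2\operatorname{diag}(1/m_i)$. The second claim follows. ∎

For the plant class of [1] and small $h$, condition (14) thus reads, to leading order,

$$
k_i+\frac{\gamma_i}{\alpha_i}<\frac{b_i}{0.858\sqrt{\theta(x_i)h}},\qquad i\in\{0,1\}.
$$

Doubling the admissible gain requires sampling four times as fast.

### 5.2 The beam model

The experiments of [1] use $h=0.1$ s, $k_i=15$ A, $\gamma_i=4$ A/s and, in the bidirectional case, $\alpha_i=1/300$ s⁻¹. Thus $k_i+\gamma_i/\alpha_i=1215$ A.

The Seebeck coefficients are taken here as $0.037$ and $0.044$ V/K. They are printed in [1] with the unit mV/K. This appears to be a misprint, since the modules could then pump less than $10\,\mu$W. The conclusions of this subsection depend on this reading: with the printed unit, $Q$ would be a thousand times smaller. All figures below are rounded evaluations of the formulas, and no new experiment is reported.

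The data of [1] give

$$\theta=1.227\cdot10^{-3}\ \mathrm s^{-1},\quad \lambda=-0.0213\ \mathrm s^{-1},\quad (a_0,a_1)=(13.8,\,11.9)\ \mathrm A,\quad (b_0,b_1)=(1.599,\,1.344)\ \mathrm A.$$

Assumption 2 holds. So does the last hypothesis of Lemma 2(a), because $\mu_1\ge|\lambda|>\alpha_i$ and $g_i/\bar\rho\approx0.4$ A. At the frequencies in (22), transmission along the beam is attenuated by a factor of about $e^{-113}$ or less. Up to this error $G$ is diagonal, with

$$G_{ii}(s)=\Big(a_i+b_i\sqrt{(s-\lambda)/\theta}\Big)^{-1}.$$

This gives $Q\approx\operatorname{diag}(5.6,\,6.7)\cdot10^{-3}$ A⁻¹, and the eigenvalues of $QL(1)$ are about $6.8$ and $8.1$.

Both exceed $1$, so $r_2>1$. By Theorem 1(i), every unperturbed solution of the sampled bidirectional model with $M_n\not\equiv0$ diverges exponentially. The rates are $r_2\approx1.0021$ and $r_1\approx1.0026$, which means a doubling about every 30 s. Condition (14) would require $h$ below about $1.4$ ms. For the dead-zone law with $\varepsilon_i=0.5$ K, the critical gains (15) are about $81$ and $67$ A·K, corresponding to heat flows of about 3 W.

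The experiment in [1] did not diverge, and a possible explanation lies at the boundaries. The model omits the heat capacity of the two 25 mm beam segments that cover the actuators, which is $4.55$ J/K each. Lumping it into the boundary conditions gives $(m_0,m_1)\approx(123,\,103)$ A·s. Proposition 1 then yields

$$\Lambda(L(1))\le\frac{0.1\cdot1215}{2\cdot103}<0.6,$$

so the augmented model is ISS by Theorem 1(ii). Sensor and current-loop lags are absent from both models, so this figure is not a stability margin for the physical setup.

## 6 Conclusions

The sampled adaptive boundary controller of [1] was analyzed under the assumption that the gains $k_i-\gamma_ih/2$ are stabilizing in continuous time. The bidirectional law is ISS exactly when (14) holds. The drift of the monodirectional law is exponential, and a dead zone does not prevent it at large gains. Under (19), suspending adaptation at relay switches gives ISS for all sufficiently small common leakage rates, and bounded gains without leakage.

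The proofs rely on uniform sampling and on a self-adjoint plant with collocated sensors and actuators. Exact limits in the presence of actuator lags or sampling jitter remain open.
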